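\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,cite}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax Limits of Line-by-Line Adaptive Scan for Atomic Force Microscopy: Tip Geometry and Loop Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive scan for Atomic Force Microscopy (AFM) uses the lines already imaged to hold the peak regulation error of the next line at a set point. This paper determines how well that can be done with $N$ lines when the sample has only the regularity imposed by a sufficiently sharp tip, namely a slope bound and a one-sided curvature bound. The setting is a sinusoidal raster scan with ideal lateral tracking, a known linear vertical loop and exact measurements. One scan rate is chosen per line, within a fixed factor of a nominal rate. For each sufficiently small set point, the minimax regret has order $N^{-4/3}$ in the mean, $N^{-5/4}$ in root mean square and $N^{-1}$ on the worst line. These orders are attained by extrapolating the Legendre transforms of the last two lines. Uniformly over set points, there is a dichotomy. If the error response of the loop to a ramp stays between zero and its final value, the mean relative regret has order $N^{-2/3}$, up to a factor $\sqrt{\log N}$ that is absent for monotone responses. Otherwise it does not tend to zero.
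\end{abstract}

\section{Introduction}

An atomic force microscope builds an image one line at a time, while a vertical feedback loop makes a tip follow the sample. The regulation error of this loop grows with the scan rate and with the steepness of the sample. A fixed rate must therefore be chosen for the steepest region, and time is lost everywhere else.

One remedy is to vary the rate. Rules that react to signals from the current line are given in \cite{Ahmad,Coraggio}. Wang, Ruppert, Manzie, Ne\v{s}i\'c and Yong \cite{Wang} instead optimise a performance function of a whole line, using the extremum-seeking (ES) method of \cite{Haring}. In their simulations and experiment, the aim is to keep the peak error of each line at a set point. They assume that the sample is smooth and that the optimal rate drifts by $O(1/N)$ per line. They then prove that the adaptation error can be made arbitrarily small by tuning the scheme and increasing the number of lines $N$. Their result does not say how small the error can be for a given $N$, or whether the same $N$ serves all set points.

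The similarity of neighbouring lines is also the basis of previous-line feedforward and repetitive control \cite{Schitter,Necipoglu}, and of the predictive controller in \cite{Coraggio}. Speed limits for a feature of prescribed shape are derived in \cite{Umeda}. We are not aware of an earlier lower bound, in terms of $N$, on what this similarity can achieve.

Such a bound needs a class of samples, and the instrument supplies one. The smoothness assumption in \cite{Wang} is justified there by the blunting effect of the tip. The apparent surface is the dilation of the specimen by the tip \cite{Keller,Villarrubia}. Dilation limits slopes and rounds summits, but it leaves valleys sharp. This paper assumes exactly that much regularity.

Three results are obtained for the sinusoidal raster scan of \cite{Wang}, with ideal lateral tracking, a known linear loop and exact measurements. The lower bounds require a sufficiently sharp tip. Firstly, the next line can be predicted with a mean peak error of order $N^{-4/3}$. This order is optimal, and no linear predictor improves on order $N^{-1}$. Secondly, for each sufficiently small set point, $N^{-4/3}$ is also the optimal order of the mean regret among laws that choose one rate per line, within a fixed factor of a nominal rate. Thirdly, the relative regret of such laws can tend to zero uniformly in the set point if and only if the ramp response of the loop error neither overshoots nor undershoots. When it does either, the number of lines must grow like the inverse square root of the set point.

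Several tools are borrowed. The Legendre transform was used for tip reconstruction by Keller \cite{Keller}. Linear extrapolation of Legendre transforms, or of quantile functions, appears in work on the Monge--Amp\`ere equation \cite{RZ} and on Wasserstein geodesics \cite{GNT}. Inequality \eqref{eq:energy} is a one-dimensional form of a known comparison for the $d_1$ metric \cite{Darvas,DGS}. The lower bounds use independent hidden bits, as in Assouad's method \cite{Assouad}. The contributions here are the rates, the overshoot criterion and the samples that establish them.

Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:law} gives the adaptation law and the main results, and Section~\ref{sec:samples} constructs the difficult samples. Section~\ref{sec:con} concludes, and the proofs are completed in the Appendix.

\section{Problem Formulation}\label{sec:PF}

\subsection{System Model}

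As in \cite{Wang}, the progress $\tau$ of the scan satisfies $\dot\tau=\epsilon$, where $\epsilon$ is the scan rate. Units are chosen so that a line has length one in $\tau$ and the scan area is $[-1,1]^2$.

\begin{ass}\label{ass:scan}
The tip follows exactly the sinusoidal raster path of \cite[Example 1]{Wang},
\[
r(\tau)=(-\cos 2\pi\tau,\,-\cos\pi h\tau),\qquad h=2/(2N-1).
\]
\end{ass}

For a topography $f$, write $d(\tau)=f(r(\tau))$. Line $n\in\{0,\dots,N-1\}$ has the profile $d_n(\theta)=d(n+\theta)$, $\theta\in[0,1]$. Its two halves are called the \emph{trace} and the \emph{retrace}.

\begin{ass}\label{ass:tip}
The topography belongs to the class $\mathcal F_K$ of $K$-Lipschitz functions $f:\mathbb R^2\to\mathbb R$ for which $f(z)+K|z|^2/2$ is convex. The latter property is called $K$-semiconvexity.
\end{ass}

\begin{rem}
Consider a cone with a parabolic apex, $\mathsf t(z)=K|z|^2/2$ for $|z|\le1$ and $\mathsf t(z)=K(|z|-1/2)$ otherwise. The surfaces seen by this tip are the finite-valued suprema of translates of $-\mathsf t$, and these lie in $\mathcal F_K$. Conversely, each $f\in\mathcal F_K$ is touched from below at any $z_0$ by a paraboloid $a-K|z-z_1|^2/2$ with $|z_1-z_0|\le1$. The Lipschitz bound then gives $f\ge a-\mathsf t(\cdot-z_1)$. Hence $\mathcal F_K$ is exactly the set of surfaces seen by this tip.
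\end{rem}

Since the fast axis is at rest at both ends of a line,
\begin{equation}\label{eq:ends}
|d'(\tau)|\le 4\pi^2K\dist(\tau,\mathbb Z)+\pi Kh .
\end{equation}

\begin{ass}\label{ass:loop}
The vertical loop is $\dot\xi=A_z\xi+B_zd$, $e=d+C_z\xi$, with $A_z$ Hurwitz, and it starts at equilibrium. Its transfer function $S$ from $d$ to $e$ satisfies $S(0)=0$ and $S'(0)>0$. The unit of time is chosen so that $S'(0)=1$.
\end{ass}

Let $H$ be the step response of $S$, and let $v(t)=\int_0^tH$ be its ramp response, with $v=0$ for $t<0$. Then $H(0)=1$, the functions $H$, $H'$ and $v-1$ decay exponentially, and
\begin{equation}\label{eq:conv}
e(t)=\int_0^tH(t-t')\,\dot d(t')\,dt'.
\end{equation}
The \emph{ramp overshoot}, which also counts undershoot, is
\[
\gamma=\max\{\sup v-1,\ -\inf v\}\ge0 .
\]

\begin{exmp}
An integral controller and an actuator with time constant $T_a$ give $S(s)=1-1/(T_as^2+s+1)$. If $T_a\le1/4$, then $H\ge0$, so $v$ is nondecreasing and $\gamma=0$. If $T_a>1/4$, then $v-1$ is a nonzero damped sinusoid and $\gamma>0$. The transition occurs at critical damping.
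\end{exmp}

\subsection{Definition of Performance Function}

Let $\lambda\in(0,1]$ be the set point. A ramp of unit slope scanned at rate $\lambda$ produces the steady error $\lambda$, so $\lambda$ is also the nominal rate. The admissible rates are $\mathcal I=[\lambda/\kappa,\kappa\lambda]$, where $\kappa\ge2$ is fixed.

A \emph{line-based law} scans line $n$ at a constant rate $\epsilon_n\in\mathcal I$, chosen from $d|_{[0,n]}$ and possibly at random. It may use $N$, $K$, $\lambda$ and the loop model. The past profile is available because it is the difference between the regulation error and the actuator displacement.

Given the earlier rates, let $E_n(\epsilon)$ be the maximum of $|e|$ on line $n$ when that line is scanned at rate $\epsilon$. All switching transients are included. The performance function implemented in \cite{Wang} is $-(E_n-\lambda)^2$. Since the set point may be unattainable, for example on a flat sample, we use the \emph{regret}
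\[
\rho_n=|E_n(\epsilon_n)-\lambda|-\min_{\epsilon\in\mathcal I}|E_n(\epsilon)-\lambda| .
\]
For a nonnegative sequence put $\langle a_n\rangle_q=(N^{-1}\sum_{n=2}^{N-1}a_n^q)^{1/q}$, with the maximum for $q=\infty$. The minimax relative regret is
\[
\mathcal R_q(N,\lambda)=\inf_{\text{line-based laws}}\ \sup_{f\in\mathcal F_K}\ \mathbb E\langle\rho_n\rangle_q/\lambda .
\]
Positive constants $c,C$ may depend on the loop, $K$, $\kappa$ and $q$. Dependence on $\lambda$ is shown by a subscript, and $\asymp$ denotes equality up to constant factors.

\section{Adaptation Law Design}\label{sec:law}

\subsection{Legendre Predictor}

Put $K_1=110K$ and $\mathcal P=[-K_1h,\,2K_1+K_1h]$. For each line define
\[
u_n(\theta)=d_n(\theta)+K_1(\theta^2+n^2h^2),\qquad
\phi_n(p)=\max_{\theta\in[0,1]}\{p\theta-u_n(\theta)\}.
\]
For $n\ge2$, extrapolate by $\hat\phi_n=2\phi_{n-1}-\phi_{n-2}$ and transform back:
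\begin{equation}\label{eq:pred}
\hat u_n(\theta)=\max_{p\in\mathcal P}\{p\theta-\hat\phi_n(p)\},\qquad
\hat d_n(\theta)=\hat u_n(\theta)-K_1(\theta^2+n^2h^2).
\end{equation}
Let $\hat E_n(\epsilon)$ be the peak computed from \eqref{eq:conv} with $\hat d_n'$ in place of $d_n'$. The adaptation law is $\epsilon_0=\epsilon_1=\lambda$ and
\begin{equation}\label{eq:law}
\epsilon_n\in\operatorname*{arg\,min}_{\epsilon\in\mathcal I}|\hat E_n(\epsilon)-\lambda| .
\end{equation}

\begin{rem}
The predictor extrapolates tangent lines of a given slope, rather than heights at a given position. This allows it to follow a sharp valley that moves from line to line.
\end{rem}

\subsection{Performance Analysis}

Define
\[
\alpha(q)=\min\Big\{\frac43,\ 1+\frac1{2q}\Big\},\qquad
\beta(q)=\min\Big\{\frac23,\ \frac12+\frac1{2q}\Big\}.
\]
Below, $K_0$ is an absolute constant, and $K\ge K_0$ is needed only for the lower bounds. A \emph{predictor} is any rule, possibly random, that produces $\hat d_n$ from $d|_{[0,n]}$. It is \emph{linear} if, for each $N$ and $n$, it is a bounded linear map from $C[0,n]$ to $C[0,1]$.

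\begin{theorem}\label{th:pred}
Suppose Assumptions \ref{ass:scan} and \ref{ass:tip} hold with $K\ge K_0$. Let $q\in[1,\infty]$ and $D_n=\|d_n-\hat d_n\|_\infty$. For all sufficiently large $N$:
\begin{enumerate}
\item the predictor \eqref{eq:pred} satisfies $\langle D_n\rangle_q\le CN^{-\alpha(q)}$ for every $f\in\mathcal F_K$;
\item every predictor has $\mathbb E\langle D_n\rangle_q\ge cN^{-\alpha(q)}$ for some $f\in\mathcal F_K$;
\item every linear predictor has $\langle D_n\rangle_q\ge c/N$ for some $f\in\mathcal F_K$.
\end{enumerate}
\end{theorem}

An unpredictable profile need not have an unpredictable peak error, because the surprises may occur away from the peak. The next theorem shows that they can be made to occur at the peak.

\begin{theorem}\label{th:fixed}
Suppose Assumptions \ref{ass:scan}--\ref{ass:loop} hold with $K\ge K_0$, and let $q\in[1,\infty]$. There is $\lambda_0>0$ such that, for each $\lambda\le\lambda_0$ and all $N\ge N_0(\lambda)$,
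\[
c_\lambda N^{-\alpha(q)}\le\mathcal R_q(N,\lambda)\le C\lambda^{-1}N^{-\alpha(q)} .
\]
\end{theorem}

\begin{theorem}\label{th:unif}
Suppose Assumptions \ref{ass:scan}--\ref{ass:loop} hold with $K\ge K_0$, and let $N$ be sufficiently large.
\begin{enumerate}
\item If $\gamma=0$, then for $q\in[1,\infty]$,
\[
cN^{-\beta(q)}\le\sup_{0<\lambda\le1}\mathcal R_q(N,\lambda)\le CN^{-\beta(q)}\sqrt{\log N}.
\]
The logarithm can be omitted if $v$ is nondecreasing.
\item If $\gamma>0$, there is $c_1>0$ such that, for $q\in[1,2]$ and all $\lambda\le c_1N^{-2/3}$,
\[
\mathcal R_q(N,\lambda)\asymp\min\Big\{1,\ \frac1{N\sqrt\lambda}\Big\}.
\]
\end{enumerate}
Consequently, for each $q\in[1,\infty]$, $\sup_\lambda\mathcal R_q(N,\lambda)\to0$ as $N\to\infty$ if and only if $\gamma=0$.
\end{theorem}

\begin{IEEEproof}
The three theorems are proved in the Appendix. The law \eqref{eq:law} achieves all the upper bounds on $\mathcal R_q$.
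\end{IEEEproof}

The ES scheme of \cite{Wang} changes its rate within a line, so it is not line-based. The lower bounds still limit the accuracy of the rate with which it enters each line. Let $\mathcal I_n^*$ be the set of rates in $\mathcal I$ for which a constant-rate scan has peak error $\lambda$ on line $n$. This is the counterpart of the optimal rate $\epsilon^*(N,n+1)$ of \cite{Wang}.

\begin{cor}\label{cor}
Let $\hat\epsilon(\tau)$ be produced by any causal scheme. Under the conditions of each lower bound in Theorems \ref{th:fixed} and \ref{th:unif}, there are $f\in\mathcal F_K$ and a set $\mathcal A$ of lines with $\mathcal I_n^*\ne\emptyset$ such that
$\lambda^{-1}\mathbb E\langle 1_{\mathcal A}(n)\dist(\hat\epsilon(n),\mathcal I_n^*)\rangle_q$
obeys a lower bound of the same order. In the case of Theorem \ref{th:unif}(1), this holds for a suitable $\lambda$ depending on $N$.
\end{cor}

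\begin{rem}
The dichotomy is specific to the peak metric. If $E_n$ is replaced by the $L^2$ norm of the error on line $n$, then \eqref{eq:diff} and Young's inequality give $|E_n-\hat E_n|\le C\lambda\|d_n'-\hat d_n'\|_2$. By Proposition \ref{p1}, the root-mean-square relative regret is then $O(1/N)$, uniformly in $\lambda$ and for any $\gamma$.
\end{rem}

\section{Constructed Samples}\label{sec:samples}

The difficult samples carry shallow grooves that run almost parallel to the scan lines. Where a line crosses a groove, a small grain may or may not be present, and no other line touches that grain. The samples depend on $N$, which is taken sufficiently large throughout.

\subsection{Grooves and Grains}

Use the coordinates $(\vartheta,\eta)\in[0,\frac12]\times[0,1]$ given by $(x,y)=(-\cos2\pi\vartheta,-\cos\pi\eta)$. The trace of line $n$ is $\eta=h(n+\vartheta)$, with $\vartheta=\theta$. Its retrace is $\eta=h(n+1-\vartheta)$, with $\vartheta=1-\theta$. For $\vartheta\in[\frac18,\frac38]$, distinct half-lines are at least $h/4$ apart in $\eta$.

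Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix also a $1$-periodic function $\psi$, smooth away from the integers, with $\psi(t)=|t|$ for $|t|\le\frac14$ and $\psi\ge\frac14$ on $[\frac14,\frac34]$.

A \emph{base profile} is an even $1$-periodic function $\bar d$ such that $|\bar d''|$ is bounded by an absolute constant, and $\bar d$ is affine in $\cos2\pi\theta$ on each of $[0,\frac18]$ and $[\frac38,\frac12]$. Take a width $w\le\frac1{20}$ and a centre $\theta_0$ with $|\theta_0-\frac14|\le\frac1{40}$, both independent of $N$. The groove spacing $\sigma$, groove tilt $\mu$ and grain size $\ell$ are required to satisfy
\begin{equation}\label{eq:cons}
c\sqrt h\le\mu\le\sigma\le w,\qquad \mu\ell+\ell^2/\sigma\le h/10 .
\end{equation}
Put $A=\sigma\mu$ and $V=\sigma^2\psi((\eta-\mu\vartheta)/\sigma)$. Groove $j$ is the line $\eta-\mu\vartheta=j\sigma$.

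Call line $n$ \emph{active} if its trace crosses a groove with $j\sigma\in[0.4,0.6]$ at a point $\vartheta_n$ with $|\vartheta_n-\theta_0|\le w/4$. Since $\vartheta_n=(hn-j\sigma)/(\mu-h)$, the active lines form disjoint runs of consecutive lines, one per groove, each of length $\asymp w\mu/h$. They make up a fraction at least $cw\mu/\sigma$ of all lines. The retrace of an active line crosses the same groove within $O(h/\mu)=o(1)$ of $\vartheta_n$. When a retrace is discussed, $\vartheta_n$ denotes its own crossing.

Give each active line a bit $b_n\in\{0,1\}$. At both of its crossings, and within the strip $|\eta-\mu\vartheta-j\sigma|\le\sigma/4$, take the maximum of $V$ and the grain $b_n\ell^2\chi((\vartheta-\vartheta_n)/\ell)$. Let $W$ be the result of doing this for all active lines, and set
\[
f_b=\bar d(\vartheta)+\Xi\,W,\qquad
\Xi=\chi\Big(\frac{\vartheta-\theta_0}{2w}\Big)\chi(4\eta-2).
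\]

This sample belongs to $\mathcal F_{K_0}$. Indeed, $\ell^2<\sigma^2/4$, so the grains do not alter $V$ near the edges of the strips. Semiconvexity is local and is preserved by maxima. Thus $W$ is $C$-semiconvex and $C\sigma$-Lipschitz, and $0\le W\le C\sigma^2$, with $C$ absolute. As $\sigma\le w$, the product rule gives absolute Lipschitz and semiconvexity constants for $\Xi W$. The change of coordinates is smooth on $[\frac18,\frac38]\times[\frac14,\frac34]$, which contains the support of $\Xi$. Finally, the base is affine in $x$ near $x=\pm1$ and is extended affinely.

A grain alters $V$ only where $|\vartheta-\vartheta_n|<\ell$ and $|\eta-\mu\vartheta-j\sigma|<\ell^2/\sigma$. Such points are within $\ell^2/\sigma+(\mu+h)\ell\le h/5$ of the grain's own half-line in $\eta$. Hence \emph{$b_n$ affects the profile of line $n$ only}.

Within the support of $\Xi$, an active line stays in its strip, because $3w(\mu+h)\le\sigma/4$. On either half of it, therefore,
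\begin{equation}\label{eq:profile}
d_n-\bar d=\chi\Big(\frac{\vartheta-\theta_0}{2w}\Big)
\max\Big\{A'|\vartheta-\vartheta_n|,\ b_n\ell^2\chi\Big(\frac{\vartheta-\vartheta_n}{\ell}\Big)\Big\},
\end{equation}
where $A'=\sigma(\mu\mp h)=A(1+o(1))$. If $\ell\le A/4$, the maximum equals $\max\{A'|\vartheta-\vartheta_n|,b_n\ell^2\}$, so the grain gives the groove a flat floor.

\subsection{Choice of Scales}

For a constant $M>0$, condition \eqref{eq:cons} is met by
\begin{equation}\label{eq:scales}
\ell=MA,\qquad \sigma\mu^2=\frac h{10(M+M^2)},\qquad \sigma=\mu\ \text{ or }\ \sigma=w .
\end{equation}
With $\sigma=\mu$, one has $A\asymp N^{-2/3}$, and a fixed fraction of the lines is active. With $\sigma=w$, both $A$ and the active fraction have order $N^{-1/2}$. These constants depend on $w$ and $M$. The two choices produce the two branches of $\alpha$ and $\beta$.

\section{Conclusion}\label{sec:con}

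In the idealised model studied here, the regularity supplied by the tip is enough for line-based adaptive scan at any fixed set point. For small set points and sufficiently sharp tips, the optimal mean regret has order $N^{-4/3}$. Whether one value of $N$ can serve all set points is decided by the ramp overshoot of the vertical loop. The results are asymptotic and have not been tested experimentally. Unlike ES, the optimal law needs a model of the loop. Measurement noise, the regret of laws that vary the rate within a line, and the need for the logarithm in Theorem \ref{th:unif} remain open.

\appendix[Proofs of Theorems \ref{th:pred}--\ref{th:unif} and Corollary \ref{cor}]

Four propositions are stated first. Propositions \ref{p1} and \ref{p2} give the upper bounds. In them, $g_n=d_n-\hat d_n$ and $D_n=\|g_n\|_\infty$ refer to the predictor \eqref{eq:pred}. Propositions \ref{p3} and \ref{p4} show that a grain changes the peak error. In them, $E_n^0$ and $E_n^1$ denote $E_n$ for $b_n=0$ and $b_n=1$, with the same earlier bits and rates, which are arbitrary.

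\begin{pro}\label{p1}
For every $f\in\mathcal F_K$, $D_n\le Ch$ and $\sum_n\big(D_n^{3/2}+\|g_n'\|_2^2\big)\le Ch$.
\end{pro}

\begin{pro}\label{p2}
For every $f\in\mathcal F_K$ and all rates in $\mathcal I$,
\[
|E_n-\hat E_n|\le C\min\{D_n,\ \sqrt\lambda\,\|g_n'\|_2,\ \lambda\}.
\]
If $\gamma=0$, then also $|E_n-\hat E_n|\le C\lambda(\sqrt{D_n}+h+\lambda L)$, where $L=1+\log(1/\lambda)$. If $v$ is nondecreasing, one may take $L=1$.
\end{pro}

\begin{pro}\label{p3}
Take $w=\frac1{20}$, $\theta_0=\frac14$ and $\bar d'(\theta)=-\chi((\theta-\theta_0)/w)$ on $[0,\frac12]$. Consider either of the following cases, with suitable constants $M,c_0,c_1$:
\begin{enumerate}
\item[(a)] the scales are \eqref{eq:scales} and $\lambda=\ell^3$;
\item[(b)] $\gamma>0$, $\lambda\le c_1N^{-2/3}$, $\sigma=\mu$, $A=c_0\min\{1,h/\sqrt\lambda\}$ and $\ell^2=M\lambda A$.
\end{enumerate}
Then on every active line, $|E_n^{b}(\epsilon)-\epsilon|\le\epsilon/4$ for $b=0,1$, and $|E_n^0(\epsilon)-E_n^1(\epsilon)|\ge c\lambda A$, for all $\epsilon\in\mathcal I$.
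\end{pro}

The \emph{depth} of an active line is the number of lines before it in its run. Put $k_N=\lceil\log^2N\rceil$ and $X_n=\max_{0\le j\le n}2^{-j}|\epsilon_{n-j}-\lambda|$.

\begin{pro}\label{p4}
There are $\lambda_0,C_2>0$ such that, for each $\lambda\le\lambda_0$, one can choose $w$, $\theta_0$ and $\bar d$ with the following property. For the scales \eqref{eq:scales} with $M=\frac14$, for $N\ge N_0(\lambda)$, and on every active line of depth at least $k_N$,
\begin{equation}\label{eq:near}
|E_n^b(\epsilon_n)-\epsilon_n|\le X_n/(4\kappa)+C_2Aw,\qquad b=0,1 .
\end{equation}
If moreover $X_n\le(2+2C_2)Aw$, then $E_n^0(\epsilon_n)-E_n^1(\epsilon_n)\ge\ell^2/2$.
\end{pro}

\subsection{Proof of Proposition \ref{p1}}

Let $P(\theta,\eta)=(-\cos2\pi\theta,-\cos\pi(\eta+h\theta))$. Along any unit direction, $|P'|^2\le6\pi^2<60$ and $|P''|<45$. A second difference of $f\circ P$ with step $a$ is therefore at least $-105K|a|^2$. Hence $U=f\circ P+K_1(\theta^2+\eta^2)$ is convex, and $u_n=U(\cdot,nh)$ satisfies $u_n''\ge K_1$ as a measure. By \eqref{eq:ends} and convexity, all slopes of $u_n$ on $[0,1]$ lie in $\mathcal P$. Thus
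\begin{equation}\label{eq:inv}
u_n(\theta)=\max_{p\in\mathcal P}\{p\theta-\phi_n(p)\}.
\end{equation}

For fixed $p$, the function $\max_{\theta\in[0,1]}\{p\theta-U(\theta,\eta)\}$ is concave and $3K_1$-Lipschitz in $\eta\in[0,1]$. So $\hat\phi_n\ge\phi_n$, and by telescoping,
\[
\sum_{n=2}^{N-1}(\hat\phi_n-\phi_n)=(\phi_1-\phi_0)-(\phi_{N-1}-\phi_{N-2})\le6K_1h .
\]
It follows that $0\le g_n\le6K_1h$. It also follows that $\Phi_n=\int_{\mathcal P}(\hat\phi_n-\phi_n)\,dp$ satisfies $\sum_n\Phi_n\le Ch$.

Extend $\hat u_n$ and $u_n$ to $\mathbb R$ by \eqref{eq:pred} and \eqref{eq:inv}, and write $g=u_n-\hat u_n\ge0$. The slopes of $\phi_n$ and $\hat\phi_n$ lie in $[-1,2]$. Hence both extensions have slope $\min\mathcal P$ for $\theta<-1$ and slope $\max\mathcal P$ for $\theta>2$. Put $m=(u_n+\hat u_n)/2$, and choose $\theta(p)$ with $p\in\partial m(\theta(p))$. The map $\theta(\cdot)$ carries Lebesgue measure on $\mathcal P$ to the measure $m''$. Since $m\le u_n$,
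\[
\hat\phi_n(p)\ge p\theta(p)-\hat u_n(\theta(p))
=\max_{\theta\in\mathbb R}\{p\theta-m(\theta)\}+\tfrac12g(\theta(p))
\ge\phi_n(p)+\tfrac12g(\theta(p)).
\]
Integration over $\mathcal P$ gives
\begin{equation}\label{eq:energy}
\int_{\mathbb R} g\,(u_n''+\hat u_n'')\le4\Phi_n .
\end{equation}
Thus $K_1\|g_n\|_1\le4\Phi_n$. As $g'$ has compact support, integration by parts gives $\|g_n'\|_2^2\le\int g(\hat u_n''-u_n'')\le4\Phi_n$. Finally, integrating $(g_n^{3/2})'$ from a minimum of $g_n$ on $[0,1]$ to a maximum gives
\[
D_n^{3/2}\le\|g_n\|_1^{3/2}+\tfrac32\|g_n\|_1^{1/2}\|g_n'\|_2\le C\Phi_n .
\]
Summation over $n$ completes the proof.

\subsection{Proof of Proposition \ref{p2}}

Since $\hat u_n$ is convex with slopes in $\mathcal P$,
\begin{equation}\label{eq:dhat}
\hat d_n''\ge-2K_1,\qquad -K_1(h+2\theta)\le\hat d_n'(\theta)\le K_1(h+2(1-\theta)).
\end{equation}
Let $e(\theta)$ and $\hat e(\theta)$ be the true and predicted errors on line $n$. Both are $O(\lambda)$ by \eqref{eq:conv}, and
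\begin{equation}\label{eq:diff}
e(\theta)-\hat e(\theta)=\int_0^\theta H\Big(\frac{\theta-\theta'}\epsilon\Big)g_n'(\theta')\,d\theta' .
\end{equation}
Integration by parts bounds this by $CD_n$, and the Cauchy--Schwarz inequality bounds it by $C\sqrt\lambda\|g_n'\|_2$. This proves the first claim. The primitive of \eqref{eq:diff} is the same convolution applied to $g_n-g_n(0)$. Hence, for every interval $J\subset[0,1]$,
\begin{equation}\label{eq:avg}
\Big|\int_J(e-\hat e)\,d\theta\Big|\le C\lambda D_n .
\end{equation}

Now let $\gamma=0$, and put $\delta=\sqrt{D_n}+h+C_0\lambda L$ with $C_0$ a large constant. By the first claim we may assume $\delta<1/8$. We show that both $e$ and $\hat e$ satisfy
\begin{align}
|e(\theta)|&\le C\lambda\delta &&\text{if }\dist(\theta,\mathbb Z)\le2\delta,\label{eq:edge}\\
e(\theta_2)&\ge e(\theta_1)-C\lambda\delta &&\text{if }\delta\le\theta_2-\theta_1\le2\delta.\label{eq:persist}
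\end{align}

For $\theta\le\frac12$, \eqref{eq:dhat} and \eqref{eq:ends} give
\[
\hat d_n'(\theta)\le\frac{\hat d_n(\theta+\delta)-\hat d_n(\theta)}\delta+K_1\delta\le C(\theta+\delta)+\frac{D_n}\delta .
\]
A symmetric lower bound holds for $\theta\ge\frac12$. Together with \eqref{eq:dhat}, this shows that all true and predicted slopes are at most $C(\dist(\tau,\mathbb Z)+\delta)$ in magnitude. Substitution into \eqref{eq:conv} gives \eqref{eq:edge}, since $\int t|H(t)|\,dt<\infty$ and $\lambda\le\delta$.

For \eqref{eq:persist}, let $t_1,t_2$ be the times corresponding to $\theta_1,\theta_2$. Regard the true or predicted $\ddot d$ as a measure, with $\dot d=0$ for $t<0$. Then
\[
e(\theta_2)-e(\theta_1)=\int\Delta\,\ddot d,\qquad\Delta(t)=v(t_2-t)-v(t_1-t).
\]
The negative part of $\ddot d$ is at most $C\lambda^2dt$, plus atoms of size at most $C\lambda h$ at the starts of lines. We have $\int|\Delta|\,dt\le C(t_2-t_1)\le C\delta/\lambda$. Each line lasts at least $1/\kappa$, so the sum of $|\Delta|$ over the starts of lines is bounded. The negative part therefore contributes $O(\lambda\delta)$.

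The positive part has mass at most $C\lambda$ per line. Since $0\le v\le1$, we have $\Delta(t)\ge0$ for $t>t_1$, and $\Delta(t)\ge v(t_2-t)-1\ge-Ce^{-c(t_2-t)}$ for $t\le t_1$. Its contribution is thus at least $-C\lambda e^{-c(t_2-t_1)}\ge-C\lambda^2$, provided $C_0$ is large. If $v$ is nondecreasing, then $\Delta\ge0$ everywhere and $L=1$ suffices. This proves \eqref{eq:persist}.

Let $|e|$ attain its maximum at $\theta_*$. If $\theta_*$ is within $2\delta$ of an end, then $E_n\le C\lambda\delta$ by \eqref{eq:edge}. Otherwise take $J=[\theta_*+\delta,\theta_*+2\delta]$ for a positive peak and $J=[\theta_*-2\delta,\theta_*-\delta]$ for a negative one. By \eqref{eq:persist}, the mean of $e$ on $J$ has magnitude at least $E_n-C\lambda\delta$. By \eqref{eq:avg}, the mean of $\hat e$ differs from it by at most $C\lambda D_n/\delta\le C\lambda\delta$. In all cases $\hat E_n\ge E_n-C\lambda\delta$. Exchanging $e$ and $\hat e$ completes the proof.

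\subsection{Proof of Proposition \ref{p3}}

The velocity $\epsilon\bar d'$ of the base is $C\lambda^2$-Lipschitz in time, even across rate switches, since $\bar d'(0)=0$. As $\int H=1$, the base contributes $\epsilon\bar d'(\theta)+O(\lambda^2)$ to $e$. The grooves of earlier lines lie at least $1/8$ back in $\tau$, so they contribute $O(\lambda^2)$. By \eqref{eq:profile},
\begin{equation}\label{eq:rough}
e/\epsilon=\bar d'(\theta)+O(A+b_n\ell+\lambda)
\end{equation}
on an active line, with a constant independent of $M$. This gives the first claim once $A$, $\ell$ and $\lambda$ are small, as they will be in both cases.

\emph{Case (a).} By \eqref{eq:rough}, $E_n^0\le\epsilon(1+CA+C\lambda)$. Let $b_n=1$ and $M\ge2$. Over $J=[\vartheta_n+\ell/2,\vartheta_n+\ell]$ on the trace, $d_n$ falls by $\ell/2+\ell^2-A'\ell$. By \eqref{eq:conv}, $\int_0^te\,dt=d(t)-d(0)+O(\lambda)$. Averaging $e$ over $J$ therefore gives
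\[
E_n^1\ge\epsilon(1+2\ell-2A'-C\lambda/\ell).
\]
Since $\ell=MA$ and $\lambda=\ell^3$, a large $M$ yields $E_n^1-E_n^0\ge\epsilon\ell$.

\emph{Case (b).} Choose $M$ so that $|v(t)-1|\le\gamma/4$ for $t\ge M/\kappa$. Then choose $c_0$ small, and finally $c_1$ small. We have $\mu\ell\le c_0\sqrt M\,h$, $\mu\ge\sqrt{c_0h}$ and $\lambda/A\le c_1/c_0$. Hence $\ell\le A/4$, $\ell^2/\sigma\le\mu\ell/4$, and \eqref{eq:cons} holds.

Outside the two windows $|\vartheta-\theta_0|\le w$, \eqref{eq:rough} gives $|e|\le\epsilon/2$. Within either window, measure time $t$ from the crossing and put $T=b_n\ell^2/(A'\epsilon)$. There the slope of $d_n-\bar d$ starts at $-A'$ and jumps by $A'$ at each of the times $\pm T$. Before the window, the velocity of $d-\bar d$ divided by $\epsilon$ differs from $-A'$ by at most $C$ times the distance in $\tau$ to the window. Thus \eqref{eq:conv} gives
\[
e/\epsilon=\bar d'(\theta)+A'\big(v(t+T)+v(t-T)-1\big)+O(\lambda).
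\]
Within $w/5$ of the crossing, $\bar d'=-1$ on the trace and $\bar d'=1$ on the retrace.

Let $b_n=0$, so that $T=0$. At some finite time, $v$ equals $1+\gamma$ or $-\gamma$. Using the retrace in the first case and the trace in the second,
\[
E_n^0/\epsilon\ge1+(1+2\gamma-o(1))A-C\lambda .
\]
Let $b_n=1$, so that $2T\ge M/\kappa$. For $t\le T$ the bracket equals $v(t+T)-1$. For $t>T$ it is within $\gamma/4$ of $v(t-T)$. Its magnitude is therefore at most $1+5\gamma/4$, and
\[
E_n^1/\epsilon\le1+(1+5\gamma/4+o(1))A+C\lambda .
\]
For small $c_1$, it follows that $E_n^0-E_n^1\ge\epsilon\gamma A/2$.

\subsection{Proof of Proposition \ref{p4}}

We first construct a base whose error has an exactly flat peak, so that a groove can decide where the peak occurs. At rate $\lambda$, a $1$-periodic profile $\tilde d$ has the periodic error $\tilde d-\mathcal T\tilde d$. Here $\mathcal T$ is a circular convolution whose kernel is bounded by $C/\lambda$. Let $w$ be small relative to $\lambda$. Since $S(2\pi i\lambda)=2\pi i\lambda(1+O(\lambda))$, there is $a_0\in(0,1)$ for which $a_0\cos2\pi\theta$ has the error
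\[
e_{\rm c}=-(\lambda-w^2)\cos2\pi(\theta-\theta_0),\qquad\theta_0=\tfrac14+O(\lambda).
\]
Put $\chi_w=\chi((\theta-\theta_0)/w)$. Among even periodic $C^2$ functions supported within $w$ of $\pm\theta_0$ modulo $1$, solve
\[
\tilde d=\chi_w\,(-\lambda-e_{\rm c}+\mathcal T\tilde d)\quad\text{on }[0,\tfrac12].
\]
In the norm $\max_{j\le2}w^j\|\tilde d^{(j)}\|_\infty$, the linear part of this equation has norm at most $Cw/\lambda$. The constant part has norm at most an absolute multiple of $w^2$. For small $w$ there is thus a solution with $|\tilde d''|$ absolutely bounded, $|\tilde d|\le Cw^2$ and $|\mathcal T\tilde d|\le w^2/2$. The equation then shows that $\tilde d\le0$.

The base profile $\bar d=a_0\cos2\pi\theta+\tilde d$ has the error $\bar e=e_{\rm c}+\tilde d-\mathcal T\tilde d$. On $[0,\frac12]$ this equals $-\lambda\chi_w+(1-\chi_w)(e_{\rm c}-\mathcal T\tilde d)$. On the support of $\tilde d$ in $[\frac12,1]$, we have $e_{\rm c}\ge\lambda/2$. With $I=[\theta_0-w,\theta_0+w]$, it follows that
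\begin{equation}\label{eq:flat}
\bar e=-\lambda\ \text{ for }|\theta-\theta_0|\le\tfrac w2,\qquad
-\lambda\le\bar e\le0\ \text{ on }I,\qquad
|\bar e|\le\lambda-\tfrac{w^2}2\ \text{ on }[0,1]\setminus I .
\end{equation}

Next we prove \eqref{eq:near}. Its constants are independent of $\lambda$ and $w$. At rate $\epsilon$, the periodic state and error of the base are
\[
\bar\xi_\epsilon(\theta)=\int_0^\infty e^{A_zt}B_z\bar d(\theta-\epsilon t)\,dt,\qquad
\bar e_\epsilon(\theta)=\epsilon\int_0^\infty H(t)\bar d'(\theta-\epsilon t)\,dt .
\]
The bound on $\bar d''$ gives $|\bar e_\epsilon/\epsilon-\bar e/\lambda|\le C|\epsilon-\lambda|$. Hence $\max|\bar e_\epsilon|=\epsilon+O(\lambda|\epsilon-\lambda|)$. Since $\bar d'(0)=0$, it also gives $|\partial_\epsilon\bar\xi_\epsilon(0)|\le C\lambda$. The switch at the start of line $n-j$ therefore creates a state transient of size at most $C\lambda2^jX_n$. For small $\lambda_0$, free responses decay by a factor $C4^{-j}$ over $j$ lines. These transients thus total at most $C\lambda X_n$.

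On active lines $|d-\bar d|\le CAw$, by \eqref{eq:profile}, so the grooves of the current run contribute at most $CAw$. Older grooves and the initial state contribute at most $C4^{-k_N}\le Aw$. Altogether, $|E_n^b(\epsilon_n)-\epsilon_n|\le C\lambda X_n+C_2Aw$, which is \eqref{eq:near} for small $\lambda_0$.

Finally, suppose $X_n\le(2+2C_2)Aw$. The deviation $\zeta=\xi-\bar\xi_\lambda$ satisfies
\[
\frac{d\zeta}{d\tau}=\frac{A_z\zeta+B_z(d-\bar d)}\epsilon+\Big(\frac1\epsilon-\frac1\lambda\Big)(A_z\bar\xi_\lambda+B_z\bar d).
\]
The forcing is always at most $C_\lambda$, and it is at most $C_\lambda2^jAw$ on line $n-j$ for $j\le k_N$. So $\nu=C_z\zeta$ obeys $|\nu|+|\nu'|\le C_\lambda Aw$ on line $n$, with $C_\lambda$ independent of $w$. Fix $w$ so small that $|\nu'|\le A/4$.

We have $e=\bar e+(d_n-\bar d)+\nu$, and $A\to0$ as $N\to\infty$. Hence \eqref{eq:flat} gives $E_n=-\min_Ie$ for large $N$. Let $\nu^0,\nu^1$ correspond to the two values of $b_n$. The grain changes $d_n$ by at most $\ell^2$ over a length at most $2\ell$, so $|\nu^1-\nu^0|\le C_\lambda\ell^3$ on $I$. For $b_n=0$, $e(\vartheta_n)=-\lambda+\nu^0(\vartheta_n)$. For $b_n=1$ and every $\theta\in I$,
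\[
e(\theta)+\lambda-\nu^0(\vartheta_n)\ge\max\{A'|\theta-\vartheta_n|,\ell^2\}-\tfrac A4|\theta-\vartheta_n|-C_\lambda\ell^3\ge\tfrac12\ell^2,
\]
where $A'\ge3A/4$ was used. Thus $E_n^0-E_n^1\ge\ell^2/2$.

\subsection{Proof of Main Theorems}

\emph{Upper bounds.} Proposition \ref{p1} gives $\langle D_n\rangle_q\le\langle D_n\rangle_{3/2}\le Ch^{4/3}$ for $0<q\le\frac32$. For finite $q\ge\frac32$ it gives $\langle D_n\rangle_q^q\le Ch^{q-3/2}h^2$, and for $q=\infty$ it gives $Ch$. This proves Theorem \ref{th:pred}(1). It also gives $\langle\|g_n'\|_2\rangle_2\le Ch$.

The law \eqref{eq:law} has $\rho_n\le2\max_{\mathcal I}|E_n-\hat E_n|$. The first claim of Proposition \ref{p2} then yields the upper bounds in Theorems \ref{th:fixed} and \ref{th:unif}(2). If $\gamma=0$, its two claims together give
\[
\rho_n/\lambda\le C\big(\sqrt{D_n}+h+\min\{D_n/\lambda,\lambda L\}\big).
\]
For $\lambda\le h^2$ the minimum is $O(h)$. Otherwise it is at most $\sqrt{D_nL}$, with $L\le C\log N$, or $L=1$ in the monotone case. Since $\beta(q)=\alpha(q/2)/2$, the upper bound in Theorem \ref{th:unif}(1) follows.

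\emph{Lower bounds.} Take the bits independent and uniform. It suffices to bound the expected loss on the random sample $f_b$. Nothing computed before line $n$ depends on $b_n$. By H\"older's inequality, an average expected loss of $\Gamma$ on a fraction $\varpi$ of the lines implies an expected $\langle\cdot\rangle_q$-loss of at least $\varpi^{1/q}\Gamma$. For the better of the two choices in \eqref{eq:scales}, this has order $N^{-\alpha(q)}$ when $\Gamma\asymp A^2$, and order $N^{-\beta(q)}$ when $\Gamma\asymp A$.

For Theorem \ref{th:pred}(2), take $\bar d=0$, $w=\frac1{20}$ and $\theta_0=M=\frac14$. Then $d_n(\vartheta_n)=b_n\ell^2$, so $\mathbb ED_n\ge\ell^2/2$ on active lines.

For Theorem \ref{th:unif}, Proposition \ref{p3} gives $E_n(\lambda/2)<\lambda<E_n(2\lambda)$ on active lines. By continuity the set point is attainable, so $\rho_n=|E_n(\epsilon_n)-\lambda|$. The gap between $E_n^0$ and $E_n^1$ then gives $\mathbb E\rho_n\ge c\lambda A$. Cases (a) and (b) prove the lower bounds in parts (1) and (2). The final assertion follows because $\mathcal R_q\ge\mathcal R_1$.

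For Theorem \ref{th:fixed}, use Proposition \ref{p4}. Since $X_n\le\kappa\lambda$, \eqref{eq:near} shows in the same way that the set point is attainable at depths of at least $k_N$. At those depths, \eqref{eq:near} and $X_n=\max\{|\epsilon_n-\lambda|,X_{n-1}/2\}$ give
\[
X_n\le\max\{2\rho_n+2C_2Aw,\ X_{n-1}/2\}.
\]
Consider a line of depth at least $2k_N$, and condition on the earlier bits and the randomness of the law. Suppose that $\rho_{n-j}\le Aw$ for $1\le j\le k_N$. If both values of $b_n$ give $\rho_n>Aw$, then $\rho_n>\ell^2$. Otherwise, iterating the last display gives $X_n\le(2+2C_2)Aw$, so the two possible peaks differ by at least $\ell^2/2$. In either case the conditional mean of $\rho_n$ is at least $\ell^2/4$. Hence, unconditionally,
\[
\mathbb E\rho_n+\frac{\ell^2}{Aw}\sum_{j=1}^{k_N}\mathbb E\rho_{n-j}\ge\frac{\ell^2}4 .
\]
For large $N$ we have $k_N\ell^2\le Aw$, and at least half of the active lines have depth at least $2k_N$. Summing over these lines shows that $\mathbb E\rho_n$ averages at least $\ell^2/16$ over all active lines. This proves Theorem \ref{th:fixed}.

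\emph{Linear predictors.} We write a small bump as a superposition of straight valleys by Radon inversion, as in \cite{Ongie}. Use the coordinates $z=(\vartheta,\eta-h\vartheta)$, in which the trace of line $n$ is $z_2=nh$. Take $\Xi$ with $w=\frac1{20}$ and $\theta_0=\frac14$. For $\mathbf n=(\cos\omega,\sin\omega)$, $\omega\in[0,\pi]$, let $F_{\omega,t}=\Xi\,|z\cdot\mathbf n-t|$. Then $F_{\omega,t}/(1+|t|)\in\mathcal F_{K_0}$. Let $D_n(\omega,t)$ be the error of a given linear predictor on $F_{\omega,t}$.

Choose a smooth radial $B_0$ supported in the unit disc, such that $B=\partial_1^2B_0$ has $B(0)=1$. Fourier inversion in polar coordinates gives $B_0(z)=\int_0^\pi R(z\cdot\mathbf n)\,d\omega$. The Fourier transform of $R$ is a multiple of $|k|\hat B_0(k,0)$, so $|R^{(j)}(t)|\le C(1+|t|)^{-2-j}$ for $j\le4$. Since $R''(a)=\frac12\int R^{(4)}(t)|a-t|\,dt$,
\[
\delta B\Big(\frac{z-z_0}\delta\Big)=\frac12\int_0^\pi\!\!\int_{\mathbb R}\cos^2\omega\;R^{(4)}(t)\,|z\cdot\mathbf n-z_0\cdot\mathbf n-\delta t|\,dt\,d\omega .
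\]
Take $\delta=h/10$ and $z_0=(\theta,nh)$, with $|\theta-\frac14|\le\frac1{40}$ and $|nh-\frac12|\le\frac1{10}$. The bump is unchanged by multiplication by $\Xi$, and it vanishes on all earlier lines. Its prediction is therefore zero, while its height is $\delta$. By linearity and boundedness,
\[
ch\le\iint\cos^2\omega\,(1+|t|)^{-6}D_n(\omega,t')\,dt\,d\omega,\qquad t'=\theta\cos\omega+nh\sin\omega+\delta t .
\]
Average over $\theta$ and change variable from $\theta$ to $t'$. The Jacobian $1/|\cos\omega|$ is absorbed by $\cos^2\omega$, and $|t'|\le2+|t|$. This gives
\[
ch\le\iint(1+|t'|)^{-4}\,\frac{D_n(\omega,t')}{1+|t'|}\,dt'\,d\omega .
\]
The weight is integrable and independent of $n$, and the bound holds for a fixed fraction of the lines. Averaging over $n$ produces one sample $F_{\omega,t'}/(1+|t'|)$ with $\langle D_n\rangle_1\ge ch$. This proves Theorem \ref{th:pred}(3).

\subsection{Proof of Corollary \ref{cor}}

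In a constant-rate scan, $e(\tau)=d(\tau)+\int_0^\infty H'(t)\,d(\max\{\tau-\epsilon t,0\})\,dt$. Its peak on line $n$ is therefore $C$-Lipschitz in $\epsilon$. Use the samples of Proposition \ref{p3} or \ref{p4}, and let $\mathcal A$ consist of the active lines of depth at least $k_N$. On these lines, $\mathcal I_n^*$ is nonempty by the intermediate value theorem.

At a rate that belongs to $\mathcal I_n^*$ for $b_n=0$, the gap of the relevant proposition applies. For Proposition \ref{p4}, this is because $X_n=|\epsilon-\lambda|$ at constant rate, so \eqref{eq:near} gives $X_n\le2C_2Aw$. By the Lipschitz bound, the sets $\mathcal I_n^*$ for $b_n=0$ and $b_n=1$ are separated by at least a constant times that gap. Since $\hat\epsilon(n)$ does not depend on $b_n$, averaging over the bits as above proves the corollary.

\end{document}
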